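\documentclass[onecolumn,aps,prl]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{On single-time estimators of the generalized diffusion coefficient
for fractional Brownian motion of known or unknown Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study estimators of the generalized diffusion coefficient $K$ of one-dimensional fractional Brownian motion that are sums of arbitrary functions of single positions recorded between times $t_0$ and $T$, or are asymptotically equivalent to such sums. No unbiasedness, smoothness or moment condition is imposed. If the Hurst index $H$ is known, the Gaussian law of the relative error of weighted least squares, with variance $C(H)/\ln(T/t_0)$, is optimal in the local asymptotic minimax sense. If $H$ is unknown, $t_0$ is the unit of time and the sampling step is $T/N$, there is a threshold. The optimal asymptotic variance is four times larger when $\ln N\ll\ln^{3/2}(T/t_0)$, and is unchanged when $\ln N\gg\ln^{3/2}(T/t_0)$. Explicit estimators attain both values. For known $H$ we also find the best large-deviation exponents of consistent single-time sums. On a fixed window with $t_0>0$, sampled ever more finely, such sums can estimate $H$ consistently, but not $K$.
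\end{abstract}

\maketitle

Tracking experiments in living cells often yield only a few usable trajectories, so that transport coefficients have to be read off a single path. For several intracellular tracers the mean square displacement grows as $Kt^{2H}$ with $H<1/2$ \cite{golding,weber}, and fractional Brownian motion (fBm) \cite{mandelbrot} is a standard model of their motion. The most direct way to measure $K$ is to fit the observed square displacement to this power law. Such a fit is a single-time functional of the path, since each of its terms involves one position only.

Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{source} studied these fits for fBm of known $H$, with weights $(t_0+t)^{-\alpha}$ on the square displacement. They found that only $\alpha=1+2H$ gives an ergodic estimator, and that its relative variance decays as $C(H)/\ln(T/t_0)$. For ordinary Brownian motion the same authors obtained the optimal weights and the distribution of the estimator \cite{bm1,bm2}. After Lamperti's change of time \cite{lamperti}, choosing the weights amounts to the linear estimation of a stationary mean, a classical problem \cite{grenander,ginovyan}. Wu and Peng \cite{wu} recently used single-time averages of this kind to estimate $H$. For ergodic diffusions, functions of one observation at a time are known as simple estimating functions \cite{kessler}. Estimators built from increments converge at power-law rates \cite{deng,fukasawa}, but they are two-time quantities and lie outside the class considered here.

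The result of Ref.~\cite{source} leaves two questions. Is the logarithmic law a limit on all single-time functionals, and what becomes of it when $H$ is not given? For functionals of finite variance one can compare variances by a Hermite expansion. This does not settle either question, because the moments of a functional may be unrelated to its typical values. Indeed, we shall construct a single-time sum that converges in probability to $H$ although its mean tends to zero for every $H$.

In this paper we answer both questions in terms of error probabilities, for every $H\in(0,1)$ and without moment assumptions. Our main tool is an inequality that compares the characteristic functions of a single-time functional under two Gaussian processes with the same one-time distributions. It is uniform in the number of positions and in the duration of the record, and it needs no Markov property.

Let $B_t$ be the centered Gaussian process with covariance $\frac K2(t^{2H}+s^{2H}-|t-s|^{2H})$. We take the first recorded time $t_0$ as the unit of time, so that $K=\E B_1^2$. This convention matters when $H$ is unknown. Let $T\ge3$ be an integer and put $L=\ln T$. The record is either the whole interval $[1,T]$ or the grid of multiples of $\Delta$ in it, where $1/\Delta$ is a positive integer that may depend on $T$. For a grid we put $N=T/\Delta$. A \emph{single-time functional} is a finite sum
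\begin{equation}\label{sum}
A=\sum_j\varphi_j(B_{t_j}),
\end{equation}
with deterministic times $t_j$ in the record and arbitrary real Borel functions $\varphi_j$. For a continuous record we also admit limits in probability of such sums, the convergence holding for all values of the parameters. Two examples are
\begin{equation}\label{ls}
K^*=\frac1L\int_1^T\frac{B_t^2\,dt}{t^{1+2H}},\qquad
K^\circ(H)=\frac1L\sum_{j=1}^T\frac{B_j^2}{j^{1+2H}} .
\end{equation}
They differ from each other, and from the ergodic estimator of Ref.~\cite{source}, by $O(1/L)$ in root mean square. Their relative variance is asymptotic to $C(H)/L$, where \cite{source}
\begin{equation}\label{CH}
C(H)=\int_0^1\frac{dx}{x^{1+2H}}\left[1+x^{2H}-(1-x)^{2H}\right]^2 .
\end{equation}

A constant estimator is exact at one parameter value, so accuracy must be judged over a neighborhood \cite{hajek,vaart}. Fix $(K_0,H_0)$ and put $\sigma=\sqrt{C(H_0)/L}$. For $h=(h_1,h_2)$, let $\PP_h$ be the law of the fBm with
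\begin{equation}\label{local}
K=K_0\,e^{\sigma(h_1-\sqrt3\,h_2)},\qquad H=H_0+\sqrt3\,\sigma h_2/L .
\end{equation}
When $H$ is known, only $h_2=0$ is allowed. We say that an estimator $\hat K$ is \emph{of single-time type} if there are single-time functionals $A$ such that
\[
(\hat K/K_0-1)/\sigma-A\to0
\]
in probability under each $\PP_h$ as $T\to\infty$. Here $A$ may depend on $T$, $K_0$ and $H_0$, but not on $h$. Every single-time functional is of this type. So are ratios of such functionals and roots of single-time estimating equations, whenever they can be linearized in the usual way. Arbitrary measurable functions of a sum cannot be allowed, because the digits of one sum can store all the data. The local risk is
\begin{equation}\label{risk}
\mathcal R(x)=\lim_{R\to\infty}\,\liminf_{T\to\infty}\,\sup_{|h|\le R}
\PP_h\big(|\hat K/K-1|>x\sigma\big),\qquad x>0 .
\end{equation}
Finally, let $\cN$ be a standard normal variable, let $\eta(s)=\big(1,\sqrt3\,(2s/L-1)\big)$, and define the vector of least-squares residuals
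\begin{equation}\label{Z}
Z=\frac1{\sigma L}\sum_{j=1}^T\frac{\eta(\ln j)}{j}\,(S_j-1),\qquad
S_j=\frac{B_j^2}{K_0\,j^{2H_0}} .
\end{equation}
We shall prove the following four statements.

\medskip
\noindent(i) \emph{Suppose either that $H$ is known, with any record, or that $H$ is unknown and the record is a grid with $\ln N/L^{3/2}\to0$. Then, uniformly for bounded $h$,}
\begin{equation}\label{suff}
\sup_A\Big|\E_h\,e^{iA}-\E_0\big[e^{iA}\,e^{h\cdot Z-|h|^2/2}\big]\Big|\longrightarrow0
\qquad(T\to\infty),
\end{equation}
\emph{where the supremum runs over all single-time functionals.}

\medskip
\noindent(ii) \emph{Every estimator of single-time type satisfies, for all $x>0$,}
\begin{equation}\label{main}
\mathcal R(x)\ge\PP(\kappa|\cN|>x),\qquad
\kappa=\begin{cases}
1,&H\text{ known, any record},\\
2,&H\text{ unknown, grid with }\ln N/L^{3/2}\to0,\\
1,&H\text{ unknown, grid with }\ln N/L^{3/2}\to\infty,\text{ or continuous record}.
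\end{cases}
\end{equation}
\emph{In each case there is an estimator of single-time type, not depending on the unknown parameters, that gives equality for all $x$.}

\medskip
\noindent(iii) \emph{There are sums $\hat H$ of the form (\ref{sum}), using only the grid times in $[1,2]$, such that $(\hat H-H)\ln(1/\Delta)$ is bounded in probability as $\Delta\to0$, locally uniformly in $(K,H)$. In contrast, on a fixed window $[1,T]$ no sequence of single-time functionals converges in probability to $K$ for every $K$, even if $H$ is known.}

\medskip
\noindent(iv) \emph{Let $H$ be known, and let $\hat K$ be single-time functionals that converge in probability to $K$ for every $K$ as $T\to\infty$. With the exponent $I(y)$ of Eq.~(\ref{I}) below, for every $y>1$,}
\begin{equation}\label{ld}
\PP(\hat K>yK)\ge T^{-I(y)-o(1)},\qquad \PP(K^*>yK)\le T^{-I(y)} .
\end{equation}
\emph{For $0<y<1$ the same bounds hold for the events $\hat K<yK$ and $K^*<yK$.}
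\medskip

Statement (i) says that the law of any single-time functional depends on the local parameter only through the least-squares residuals. In this sense $Z$ is asymptotically sufficient. The formula has the shape of Le Cam's third lemma \cite{vaart}, but that lemma does not apply here: on a continuous record the laws $\PP_h$ are mutually singular.

We work in logarithmic time. Below, $c$ denotes a positive constant that may change from line to line. It is locally uniform in $(K,H)$ and in $h$, and it never depends on $T$, $\Delta$ or $A$. We write $\hat\psi(\lambda)=\int\psi(s)e^{-i\lambda s}ds$. The process $X_s=K^{-1/2}e^{-Hs}B_{e^s}$ is stationary \cite{lamperti}, with correlation
\begin{equation}\label{r}
r(s)=\cosh(Hs)-\tfrac12\big[2\sinh(|s|/2)\big]^{2H}.
\end{equation}
This function and its derivatives in $s$ and $H$ decay exponentially as $|s|\to\infty$. The substitution $x=e^{-s}$ in Eq.~(\ref{CH}) gives $C(H)=2\int_{\mathbb R}r^2$. The Laplace transform of $r$ is
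\[
\frac{z}{z^2-H^2}-\frac{\Gamma(1+2H)\,\Gamma(z-H)}{2\,\Gamma(z+H+1)} .
\]
Twice its real part at $z=i\lambda$ is the spectral density, whose form is known (see, e.g., Ref.~\cite{nuzman}):
\begin{equation}\label{f}
f(\lambda)=\hat r(\lambda)=\frac{\Gamma(1+2H)\sin\pi H}{\pi}\,
\cosh(\pi\lambda)\,|\Gamma(i\lambda-H)|^2 .
\end{equation}
Put $\nu=H+\frac12$ and $w(\lambda)=(1+\lambda^2)^{-\nu}$. Stirling's formula for $\Gamma$ and $\Gamma'/\Gamma$ shows that
\begin{equation}\label{fb}
w/c\le f\le cw,\qquad (1+|\lambda|)\,|f'|\le cw .
\end{equation}

We use two standard facts. First, let $X$ be a stationary Gaussian process with spectral density $g$, and let $G$ belong to the closed linear span of $X$. Then $\psi(s)=\E[GX_s]$ satisfies $\E|G|^2=\frac1{2\pi}\int|\hat\psi|^2/g$. If $g$ is comparable to $w$, these Cameron--Martin functions therefore form the Sobolev space $\cH^\nu(\mathbb R)$, with an equivalent norm. Second, multiplication by the indicator of a half-line is bounded on $\cH^p(\mathbb R)$ for $|p|<\frac12$ \cite{strichartz}. By interpolation the bound is locally uniform in $p$.

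We now state the comparison inequality. \emph{Let $X$ be any centered stationary Gaussian process whose spectral density obeys $w/c_0\le g\le c_0w$. Let $F=\exp[i\sum_j\varphi_j(X_{s_j})]$, with finitely many times $s_1<s_2<\cdots$ and real $\varphi_j\in C_c^\infty$, and let $\partial_j$ be the derivative with respect to $X_{s_j}$. Let $d$ be real, continuous and integrable, with $d(s)=0$ for $s\le0$ and $|\hat d|\le Mw$. If the real functions $\omega,\tilde\omega$ and their first two derivatives are bounded by one, then}
\begin{equation}\label{key}
\Big|\sum_{j<k}\omega(s_j)\,\tilde\omega(s_k)\,d(s_k-s_j)\,\E\,\partial_j\partial_kF\Big|
\le cM\big(1-|\E F|^2\big),
\end{equation}
\emph{where $c$ depends only on $c_0$ and $H$.}

The proof has four steps. It combines a positive angle between past and future, as in the work of Helson and Szeg\H o \cite{helson}, with martingales in both directions of time, a device familiar for reversible diffusions \cite{lyons}.

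First, we cut the sum at an intermediate time. Define real functions $a,b\in L^2$ by $\hat a=(1+i\lambda)^{-\nu}$ and $\hat b=\hat d/\hat a$, so that $|\hat a|^2=w$ and $|\hat b|^2\le M^2w$. The function $a$ is a gamma density and vanishes for $s<0$. So does $b$, by the Paley--Wiener theorem. Indeed, $\hat b$ is the $L^2$ limit as $\delta\downarrow0$ of $\hat d\,(1+i\lambda)^\nu(1+i\delta\lambda)^{-\nu}$, and the factor multiplying $\hat d$ is bounded and analytic in the lower half-plane. Write $F=F_v^-F_v^+$, where the two factors collect the times before and after $v$. Since $d=a*b$, the sum in Eq.~(\ref{key}) equals $\int\E[U_vV_v]\,dv$, with
\begin{equation}
U_v=\sum_{s_j<v}\omega(s_j)\,a(v-s_j)\,\partial_jF_v^-,\qquad
V_v=\sum_{s_k>v}\tilde\omega(s_k)\,b(s_k-v)\,\partial_kF_v^+ .
\end{equation}

Second, we bound the correlation between the two sides of the cut. If $\psi$ is smooth and $\psi(v)=0$, the derivative of $\psi^-=\psi\,1_{(-\infty,v)}$ is $\psi'1_{(-\infty,v)}$. Moreover $\|\psi\|_{\cH^\nu}^2=\|\psi\|_{\cH^{\nu-1}}^2+\|\psi'\|_{\cH^{\nu-1}}^2$ and $|\nu-1|<\frac12$. By density, $\psi\mapsto\psi^-$ is thus bounded on $\{\psi\in\cH^\nu:\psi(v)=0\}$. Let $\|\cdot\|_v$ be the standard deviation conditional on $X_v$. For real $\alpha_j$, the quantity $\|\sum\alpha_jX_{s_j}\|_v$ is the supremum of $\sum\alpha_j\psi(s_j)$ over Cameron--Martin functions of norm at most one with $\psi(v)=0$. Replacing $\psi$ by $\psi^-$ gives
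\[
\|G^-\|_v\le c\,\|G^-+G^+\|_v
\]
for any linear combinations $G^-$ of values before $v$ and $G^+$ of values after $v$. Minimizing over multiples of $G^+$, we see that their conditional correlation is at most some $\rho\in(0,1)$ in absolute value, where $\rho$ depends only on $c_0$ and $H$.

Third, we decouple $U_v$ from $V_v$. Write $X=\sqrt\rho\,Y+\sqrt{1-\rho}\,Y'$, where $Y$ and $Y'$ are independent and have the law of $X$. The residuals $\tilde X=X-\E[X|X_v]$ and $\tilde Y=Y-\E[Y|Y_v]$ are jointly independent of $X_v$. For a fixed value of $X_v$, expand $U_v=\sum_pU^{(p)}$ and $V_v=\sum_pV^{(p)}$ in the Wiener chaoses of $\tilde X$. The orthogonal projection from the future of $\tilde X$ to its past has norm at most $\rho$. On the $p$th chaos it acts as its $p$th tensor power, so that
\[
|\E\,U^{(p)}V^{(p)}|\le\rho^p\,\|U^{(p)}\|_2\|V^{(p)}\|_2 .
\]
This is the argument behind Gebelein's inequality \cite{janson}. On the other hand, Mehler's formula \cite{janson} gives $\|\E[U_v|\tilde Y]\|_2^2=\sum_p\rho^p\|U^{(p)}\|_2^2$, and likewise for $V_v$. We apply the Cauchy--Schwarz inequality to the sum over $p$ and to the average over $X_v$, and then enlarge the conditioning from $\tilde Y$ to $Y$. The result is
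\begin{equation}\label{dec}
|\E\,U_vV_v|\le\big\|\E[U_v|X_v,Y]\big\|_2\,\big\|\E[V_v|X_v,Y]\big\|_2 .
\end{equation}

Fourth, we integrate over the cut. Multiplication by $\tilde\omega$ is bounded on $L^2$ and on $\cH^2$, and hence on $\cH^{\pm\nu}$. For any finite real combination $\mu$ of point masses, Plancherel's identity therefore gives
\[
\int dv\Big(\int\tilde\omega(s)\,b(s-v)\,\mu(ds)\Big)^2
\le M^2\|\tilde\omega\mu\|^2_{\cH^{-\nu}}
\le c_1M^2\,{\rm Var}\Big(\int X\,d\mu\Big).
\]
With $\delta^2=(1-\rho)/(c_1M^2)$, we can consequently realize the pair $(X,Y)$ as
\[
X_s=\sqrt\rho\,Y_s+\delta\,\tilde\omega(s)\int b(s-v)\,dW_v+Y''_s ,
\]
where $W$ is a two-sided Brownian motion, $Y''$ is Gaussian, and $Y,W,Y''$ are independent. Let $\mathcal F_v$ be generated by $Y$, $Y''$ and the increments of $W$ before $v$. Both $X_v$ and $F_v^-$ are $\mathcal F_v$-measurable, and the Malliavin derivative of $F$ with respect to $W$ at time $v$ is $\delta F_v^-V_v$. The Clark--Ocone formula \cite{nualart} reads
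\[
F=\E[F|Y,Y'']+\delta\int F_v^-\,\E[V_v|\mathcal F_v]\,dW_v .
\]
Since $|F|=|F_v^-|=1$, the It\^o isometry yields
\[
\int\big\|\E[V_v|X_v,Y]\big\|_2^2\,dv\le\int\big\|\E[V_v|\mathcal F_v]\big\|_2^2\,dv
\le cM^2\big(1-|\E F|^2\big).
\]
The left side depends only on the joint law of $(X,Y)$. We may thus use a second realization, with time reversed and $a$ in place of $b$, to obtain the same bound for $U_v$ without the factor $M^2$. Together with Eq.~(\ref{dec}) and the Cauchy--Schwarz inequality, this proves Eq.~(\ref{key}).

The following criterion supplies kernels to which Eq.~(\ref{key}) applies. Let $q$ be real, even and continuously differentiable, with
\begin{equation}\label{crit}
\int q=0,\qquad |q|+(1+|\lambda|)\,|q'|\le cw ,
\end{equation}
and let $d$ be its inverse Fourier transform multiplied by $1_{s>0}$. Then $d$ is continuous because $\int q=0$, and integrable because $q,q'\in L^2$. Using $\int q=0$ again in the Hilbert transform of $q$, we find
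\[
\hat d(\lambda)=\frac{q(\lambda)}2+\frac1{\pi i\lambda}\,
{\rm p.v.}\!\int_0^\infty\frac{u^2q(u)}{\lambda^2-u^2}\,du .
\]
For $\lambda\ge1$, the ranges $u<\lambda/2$ and $u>3\lambda/2$ each contribute $O(\lambda^{-2H})$ to the integral, because $0<H<1$. The middle range contributes at most $\lambda$ times the supremum there of $|\partial_u[u^2q(u)/(\lambda+u)]|$, which is again $O(\lambda^{-2H})$. Hence Eq.~(\ref{crit}) implies $|\hat d|\le cw$.

We turn to statement (i), and begin with the behavior of $Z$. The components of $\eta$ are orthonormal for $ds/L$ on $[0,L]$, and under $\PP_h$ we have $S_j=e^{\sigma h\cdot\eta(\ln j)}X_{\ln j}^2$. Since $\|X_s^2-X_{s'}^2\|_2\le c|s-s'|^H$, replacing the sum in Eq.~(\ref{Z}) by an integral changes it by at most $c\sum_j j^{-1-H}$ in root mean square. Also ${\rm Var}\int\psi X^2ds\le C(H)\int\psi^2ds$, because ${\rm Cov}(X_s^2,X_0^2)=2r^2(s)$. Expanding the exponential, we obtain
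\begin{equation}\label{Zh}
Z-h=\frac1{\sigma L}\int_0^L\eta(s)\,(X_s^2-1)\,ds+O(\sigma)
\end{equation}
in root mean square. For fixed $\xi\in\mathbb R^2$, under $\PP_0$ we can write $\xi\cdot Z=\sum_k\beta_k(\cN_k^2-1)$ with independent standard normal $\cN_k$. By Eq.~(\ref{Zh}), $2\sum\beta_k^2\to|\xi|^2$. Bounding eigenvalues by row sums gives $\max|\beta_k|\le c|\xi|\sigma\max_j\sum_l l^{-1}|r(\ln j-\ln l)|\to0$. Therefore
\begin{equation}\label{mgf}
\E_0\,e^{\xi\cdot Z}\to e^{|\xi|^2/2}.
\end{equation}
These estimates are locally uniform in $H$. With Eq.~(\ref{Zh}) they show that $Z-h$ tends in law to a standard normal vector under $\PP_h$, uniformly for bounded $h$.

Next we differentiate a characteristic function. Take a sum (\ref{sum}) with $\varphi_j\in C_c^\infty$, and regard $F=e^{iA}$ as a function of the variables $X_{s_j}$, where $s_j=\ln t_j$. A change of $h$ rescales these variables and alters their correlation. Gaussian integration by parts gives, for $l=1,2$,
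\begin{equation}\label{der}
\partial_{h_l}\E_hF=\frac\sigma2\sum_{j,k}\bar\eta_{jk}\,r(s_k-s_j)\,\E_h\partial_j\partial_kF
+\frac{\partial H}{\partial h_l}\sum_{j<k}\partial_Hr(s_k-s_j)\,\E_h\partial_j\partial_kF ,
\end{equation}
where $\bar\eta_{jk}=[\eta_l(s_j)+\eta_l(s_k)]/2$. In the same way, $\E_h[F(X_v^2-1)]=\sum_{j,k}r(s_j-v)r(s_k-v)\,\E_h\partial_j\partial_kF$. The function $\eta_l$ is affine, and the product of the two correlations is symmetric in $v$ about $(s_j+s_k)/2$. It follows that
\begin{equation}\label{line}
\frac\sigma{C(H)}\int_{\mathbb R}\eta_l(v)\,\E_h[F(X_v^2-1)]\,dv
=\frac\sigma{C(H)}\sum_{j,k}\bar\eta_{jk}\,(r*r)(s_k-s_j)\,\E_h\partial_j\partial_kF .
\end{equation}
The difference between the first term of Eq.~(\ref{der}) and Eq.~(\ref{line}) involves the kernel $r-2(r*r)/C(H)$. This kernel vanishes at zero precisely because $C(H)=2\int r^2$, and its transform $f-2f^2/C(H)$ satisfies Eq.~(\ref{crit}). The restriction of $\eta_l$ to $[0,L]$ has an extension whose $C^2$ norm is bounded independently of $L$. By Eq.~(\ref{key}), the difference is at most $c\sigma$ in modulus.

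The range of integration in Eq.~(\ref{line}) can be reduced to $[0,L]$ at a further cost $c\sigma$. To see this, fix a smooth function $\zeta$ equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$. If $v$ lies at distance $D\ge1$ from $[0,L]$, the function $s\mapsto r(s-v)\zeta(|s-v|/D)$ agrees with $r(s-v)$ on $[0,L]$. Its $\cH^2$ norm, and hence its Cameron--Martin norm, is at most $ce^{-D/c}$. The projection $\bar X_v$ of $X_v$ on the span of the $X_{s_j}$ thus obeys $\|\bar X_v\|_2\le ce^{-D/c}$. Consequently $|\E_h[F(X_v^2-1)]|=|\E_h[F(\bar X_v^2-\E_h\bar X_v^2)]|\le ce^{-D/c}$, while $|\eta_l(v)|\le c(1+D)$.

The last term of Eq.~(\ref{der}) occurs only for $l=2$, and it is here that the sampling step enters. Distinct grid times satisfy $|s_k-s_j|\ge1/N$, so $\partial_Hr$ may be replaced by $d(s)=\zeta(Ns)\,\partial_Hr(s)$. By Eq.~(\ref{r}),
\[
|d^{(p)}(s)|\le c\,(\ln N)\,s^{2H-p}e^{-s/c},\qquad s>0,\quad 0\le p\le3 .
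\]
For $|\lambda|\ge1$, split $d$ into $d(s)[1-\zeta(|\lambda|s)]$ and $d(s)\zeta(|\lambda|s)$. We bound the transform of the first part by its $L^1$ norm, and integrate the second by parts three times. Both are at most $c(\ln N)|\lambda|^{-1-2H}$, so that $|\hat d|\le c(\ln N)w$. By Eqs.~(\ref{local}) and (\ref{key}), the last term of Eq.~(\ref{der}) is $O(L^{-3/2}\ln N)$.

Since $\sigma/C(H_0)=1/(\sigma L)$ and $C(H)\to C(H_0)$, these bounds and Eq.~(\ref{Zh}) give, under the hypotheses of (i),
\begin{equation}\label{score}
\partial_{h_l}\E_h\,e^{iA}=\E_h\big[e^{iA}(Z_l-h_l)\big]+o(1),
\end{equation}
uniformly in $A$ and in bounded $h$. For known $H$ only $l=1$ is meant. Equation (\ref{score}) extends to Borel $\varphi_j$ by almost everywhere approximation, because both the derivative and the expectation on the right are integrals of $e^{iA}$ against fixed integrable functions.

Now $A+\xi\cdot Z$ is again a sum of the form (\ref{sum}). By Fourier inversion, Eq.~(\ref{score}) remains true with $e^{iA}\chi(Z)$ in place of $e^{iA}$ for any $\chi\in C_c^\infty(\mathbb R^2)$, with error $o(1)\|\hat\chi\|_1$. For $0\le\tau\le1$ put
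\[
\chi_\tau(z)=\chi(z)\exp\big[(1-\tau)\,h\cdot z-(1-\tau^2)|h|^2/2\big].
\]
Then $\partial_\tau\chi_\tau=-h\cdot(z-\tau h)\chi_\tau$, and therefore $\frac{d}{d\tau}\E_{\tau h}[e^{iA}\chi_\tau(Z)]=o(1)$. Integration over $\tau$ gives Eq.~(\ref{suff}) with an extra factor $\chi(Z)$ in both expectations. We let $\chi$ increase to one. The resulting errors are small uniformly in $A$, by the tightness of $Z$ under $\PP_h$ and by Eq.~(\ref{mgf}). The uniform bound passes to limits in probability of sums, which proves (i).

The lower bounds in (ii) now follow by averaging over the parameter, as in the classical theory \cite{hajek,vaart}. The third case follows from the first on restricting to $h_2=0$. In the first two cases take $h=\tau\mathbf n$, with $\mathbf n=(1,0)$ and $\mathbf n=(1,-\sqrt3)/2$ respectively. Then $(K/K_0-1)/\sigma\to\kappa\tau$. Given $x'>x$, choose a smooth function $0\le\chi\le1$ supported in $[-x',x']$ and equal to one near $[-x,x]$. If $A$ is the functional associated with $\hat K$, then Eq.~(\ref{suff}) and Fourier inversion give
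\[
\PP_{\tau\mathbf n}\big(|\hat K/K-1|\le\kappa x\sigma\big)
\le\E_0\big[\chi(A/\kappa-\tau)\,e^{\tau\,\mathbf n\cdot Z-\tau^2/2}\big]+o(1).
\]
The average of the left side over $|\tau|\le R$ is thus at most $\E_0\Psi(\mathbf n\cdot Z)+o(1)$, where
\[
\Psi(z)=\sup_{u}\frac1{2R}\int_{-R}^R1_{|u-\tau|\le x'}\;e^{\tau z-\tau^2/2}\,d\tau .
\]
This function is continuous and bounded by $e^{R|z|}$, so $\E_0\Psi(\mathbf n\cdot Z)\to\E\Psi(\cN)$ by Eq.~(\ref{mgf}). The product of $2R\,\Psi(z)$ with the standard normal density is at most $\PP(|\cN|\le x')$ for $|z|\le R$, and at most $\PP(\cN>|z|-R)$ otherwise. Hence $\E\Psi(\cN)\le\PP(|\cN|\le x')+1/R$. Letting $R\to\infty$ and $x'\downarrow x$ proves the inequality in Eq.~(\ref{main}).

For known $H$, Eq.~(\ref{Zh}) shows that $(K^*/K-1)/\sigma=Z_1-h_1+o(1)$ in probability, and the same holds for $K^\circ(H)$. These estimators therefore attain the first bound. To attain the second, let $(\tilde K,\tilde H)$ minimize
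\begin{equation}\label{contrast}
\sum_{j=1}^T\frac1j\Big[\frac{B_j^2}{k\,j^{2\gamma}}+\ln\big(k\,j^{2\gamma}\big)\Big]
\end{equation}
over $k>0$ and $\gamma\in\mathbb R$. This function is almost surely strictly convex and coercive in $(\ln k,\gamma)$. Its stationarity conditions are the least-squares equations with the weight $j^{-1-2\tilde H}$, taken at the fitted index. Express $(k,\gamma)$ through a local parameter $h'$ as in Eq.~(\ref{local}), subtract the value at $h'=0$, and divide by $\sigma^2L$. Taylor's formula gives
\[
-h'\cdot Z+\frac1{2L}\sum_{j=1}^T\frac{[h'\cdot\eta(\ln j)]^2}{j}\,S_j+o(1)
=-h'\cdot Z+\frac{|h'|^2}2+o(1)
\]
in probability for each $h'$, along any bounded sequence of true values $h$. Convex random functions with such a pointwise expansion, where $Z$ is tight, have minimizers $Z+o(1)$ in probability \cite{hjort}. Thus $(\tilde K/K_0-1)/\sigma=Z_1-\sqrt3Z_2+o(1)$. The estimator $\tilde K$ is of single-time type, and $(\tilde K/K-1)/\sigma$ tends in law to $2\cN$, as required.

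To attain the third bound we need the estimator $\hat H$ of statement (iii). It exploits the fact that a rough path hits a sparse set which a smoother path misses. Let $m=\lfloor\ln(1/\Delta)/\ln16\rfloor\ge1$ and $\ell=4^{-m}$, so that $\Delta\le\ell^2$. For $1\le k\le m$ put $n=2^k$ and
\[
\varphi(x)=\frac1{2n\ell}\,1\{{\rm dist}(x,\mathbb Z/n)\le\ell\}.
\]
This function has period $1/n$, mean one, and Fourier coefficients of modulus at most one. Let $A_k$ be the average of $\varphi(B_t)$ over the grid times in the $n$ windows $[1+j/n,\,1+j/n+\ell)$, $0\le j<n$. We define
\begin{equation}\label{Hhat}
\hat H=1-\frac1m\sum_{k=1}^mA_k .
\end{equation}

The Fourier series of $\varphi$ gives $\E A_k=1+O(1/n)$. For $s\ne t$ in $[1,2]$, the correlation of $B_s$ and $B_t-B_s$ stays away from $\pm1$, since it is continuous, never equals $\pm1$, and tends to zero with $t-s$. Hence
\[
\E\,\varphi(B_t)\varphi(B_s)\le\sum_{p,p'\in\mathbb Z}e^{-n^2(p^2|t-s|^{2H}+p'^2)/c}
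\le1+\frac{c}{n|t-s|^H},
\]
while $\E\varphi^2(B_t)\le c/(n\ell)$. Each window contains between $\ell/(2\Delta)$ and $2\ell/\Delta$ grid times, and different windows are at least $1/(2n)$ apart. Pairs in different windows, distinct pairs in one window, and equal times therefore contribute to $\E A_k^2-1$ at most $cn^{H-1}$, $cn^{-2}\ell^{-H}$ and $c\Delta/(n\ell)^2\le cn^{-2}$, respectively. We conclude that
\begin{equation}\label{hit}
\E(A_k-1)^2\le c\,\big(2^{-(1-H)k}+4^{Hm-k}\big).
\end{equation}

For small $k$, on the contrary, $A_k$ is usually zero. In a window starting at $t$, write $B_s-B_t=\alpha_sB_t+B'_s$, with $B'$ independent of $B_t$. Then $|\alpha_s|\le c\ell^H$, and $\E\sup|B'_s|\le c\ell^H$ by self-similarity and stationarity of the increments. The window can contribute to $A_k$ only if
\[
{\rm dist}(B_t,\mathbb Z/n)\le\ell+c\ell^H|B_t|+\sup|B'_s| .
\]
Summing the Gaussian density over unit intervals gives $\PP\big({\rm dist}(B_t,\mathbb Z/n)\le\delta(1+|B_t|)\big)\le cn\delta$ for every $\delta>0$. We condition on $B'$ and add over the $n$ windows, which yields
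\begin{equation}\label{miss}
\PP(A_k\ne0)\le cn^2\ell^H=c\,4^{k-Hm}.
\end{equation}
Now
\[
m(H-\hat H)=\sum_{k\le Hm}A_k+\sum_{k>Hm}(A_k-1)+O(1).
\]
The second sum is bounded in $L^1$ by Eq.~(\ref{hit}). By Eq.~(\ref{miss}), outside an event of probability $c4^{-p}$ only the last $p$ terms of the first sum can be nonzero, and their total mean is at most $cp$. This proves the first half of (iii). Note that $\E\hat H\to0$ for every $H$, as announced above.

We can now complete (ii). If $\ln N/L^{3/2}\to\infty$, then also $\ln(1/\Delta)/L^{3/2}\to\infty$, so $L(\hat H-H)/\sigma\to0$ in probability. A continuous record contains such a grid. Since $|\ln K^\circ(\hat H)-\ln K^\circ(H)|\le2L|\hat H-H|$, the estimator $K^\circ(\hat H)$ has the same limit law as $K^\circ(H)$, uniformly for bounded $h$. It is of single-time type, because under each $\PP_h$
\[
\big[K^\circ(\hat H)/K_0-1\big]/\sigma=Z_1-\sqrt3\,h_2+o(1)=Z_1-L(\hat H-H_0)/\sigma+o(1)
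\]
in probability. It therefore attains the third bound in Eq.~(\ref{main}).

It remains to treat errors of fixed relative size, with $H$ known. For $\theta<1/\max f$, put $g_\theta=f/(1-\theta f)$. The variance $\frac1{2\pi}\int g_\theta$ increases continuously from zero to infinity with $\theta$; it diverges at the upper end because $f$ is Lipschitz at its maximum. Given $y>0$, choose $\theta$ so that this variance equals $y$. With $\Phi(x)=x-1-\ln x$, define
\begin{equation}\label{I}
I(y)=\frac1{4\pi}\int\Phi(g_\theta/f)\,d\lambda
=\frac{\theta y}2+\frac1{4\pi}\int\ln(1-\theta f)\,d\lambda .
\end{equation}
This continuous function is the known rate function for the mean square of a stationary Gaussian process \cite{bryc}. For $H=\frac12$ it equals $(y-1)^2/(8y)$. The new part of (iv) is that no consistent single-time functional has a larger exponent.

The bound for $K^*/K=L^{-1}\int_0^LX_s^2ds$ is a standard Chernoff estimate. Let $\beta_k$ and $\psi_k$ be the eigenvalues and a complete orthonormal system of eigenfunctions of the kernel $r$ on $[0,L]$. Then $\beta_k=\frac1{2\pi}\int f|\hat\psi_k|^2$ and $\sum_k|\hat\psi_k|^2=L$. Jensen's inequality gives
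\[
\ln\E\,e^{\theta LK^*/(2K)}=-\frac12\sum_k\ln(1-\theta\beta_k)
\le-\frac L{4\pi}\int\ln(1-\theta f)\,d\lambda .
\]
Since $\theta$ has the sign of $y-1$, Markov's inequality yields the second bound in Eq.~(\ref{ld}) and its counterpart for $y<1$.

For the first bound fix $K$ and $y$; the constants may now depend on $y$. We may assume that $\hat K$ is a finite sum, since a limit of sums is approximated by one with any prescribed accuracy and probability under both coefficients $K$ and $yK$. The process $K^{-1/2}e^{-Hs}B_{e^s}$ has spectral density $f$ under the law $\PP$ with coefficient $K$, and $yf$ under the law $\PP'$ with coefficient $yK$. Let $\QQ$ be the Gaussian law with spectral density $g_\theta$.

The difference $g_\theta-yf$ satisfies Eq.~(\ref{crit}), and the densities $(1-\tau)yf+\tau g_\theta$, $0\le\tau\le1$, are uniformly comparable to $w$. Let $\phi(\tau)$ be the mean of $e^{iA}$ along this path. Gaussian integration by parts expresses $\phi'$ as the sum in Eq.~(\ref{key}) with $\omega=\tilde\omega=1$. Thus $|\phi'|\le c(1-|\phi|^2)\le2c|1-\phi|$, and Gronwall's lemma gives
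\begin{equation}\label{transfer}
|1-\E_{\QQ}\,e^{iA}|\le c\,|1-\E_{\PP'}e^{iA}| ,
\end{equation}
first for smooth and then for Borel $\varphi_j$. Take $A=\xi(\hat K-yK)$ with $\xi$ real. Consistency under $\PP'$ now implies that $\hat K\to yK$ in probability under $\QQ$ as well.

Unlike $\PP'$, the law $\QQ$ has a relative entropy with respect to $\PP$ that is bounded independently of the number of sampled times. Choose a basis $G_k=\sum_j\alpha_{kj}X_{s_j}$ of the span of the sampled values that is orthonormal under $\PP$ and orthogonal under $\QQ$, and put $p_k(\lambda)=\sum_j\alpha_{kj}e^{i\lambda s_j}$. Then $\frac1{2\pi}\int f|p_k|^2=1$. By Jensen's inequality, the relative entropy of the sample is
\[
\mathcal D=\frac12\sum_k\Phi\Big(\frac1{2\pi}\int g_\theta|p_k|^2\Big)
\le\frac1{4\pi}\int\Phi(g_\theta/f)\,f\sum_k|p_k|^2\,d\lambda .
\]
Let $\chi\in C_c^\infty$ equal one on $[0,1]$, and write $\chi(s/L)e^{i\lambda s}=\E[GX_s]$ with $G$ complex. Then $p_k(\lambda)=\E[GG_k]$, and Bessel's inequality gives
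\[
f(\lambda)\sum_k|p_k(\lambda)|^2\le\frac L{2\pi}\int|\hat\chi(u)|^2\,
\frac{f(\lambda)}{f(\lambda+u/L)}\,du .
\]
By Eq.~(\ref{fb}), the ratio under the integral is at most $c(1+u^2)^\nu$, and it tends to one uniformly in $\lambda$ as $L\to\infty$. Since $\int\chi^2$ can be taken arbitrarily close to one,
\begin{equation}\label{ent}
\mathcal D\le cL\quad\text{for all }L\ge1,\qquad
\mathcal D\le L\,[I(y)+o(1)]\quad\text{as }L\to\infty .
\end{equation}

We finish with Bahadur's change of measure \cite{bahadur}. Let $\Omega$ be the event that $\hat K$ lies in a fixed neighborhood of $yK$. We have shown that $\QQ(\Omega)\to1$, and the entropy inequality gives
\[
\QQ(\Omega)\,\ln\frac1{\PP(\Omega)}\le\mathcal D+\ln2 .
\]
Hence $\PP(\Omega)\ge T^{-I(y)-o(1)}$. Applying this to values slightly farther from one than $y$, and using the continuity of $I$, proves (iv). On a fixed window, the same argument with the first bound in Eq.~(\ref{ent}) keeps $\PP(\Omega)$ away from zero. For $y\ne1$ and a small neighborhood this contradicts consistency at $K$, which proves the second half of (iii).

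In conclusion, the logarithmic convergence found in Ref.~\cite{source} belongs to the whole class of single-time functionals. For known $H$, no choice of nonlinear functions improves on the local error law of weighted least squares, and no consistent choice improves on its large-deviation exponents. The assumption of a known Hurst index can be dropped. With $t_0$ as the unit of time, this multiplies the optimal asymptotic variance by exactly four when $\ln N\ll\ln^{3/2}(T/t_0)$, which covers the usual case of a sampling step equal to $t_0$. It costs nothing when $\ln N\gg\ln^{3/2}(T/t_0)$, although the estimator used in that regime relies on exact positions and is mainly of theoretical interest. We have not determined the optimal error law at the threshold itself, nor the effect of localization noise.

\end{document}
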